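\documentclass[leqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{mytheo}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{myexa}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathsf R}
\newcommand{\rr}{\mathsf r}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\G}{\mathcal G}

\begin{document}

\begin{center}
{\sc Estimating a Conditional Density under an Unknown Design:\\ Sharp Worst-Case Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.3cm}
\begin{quote}
{\small {\sc Abstract.} Suppose that a dominated family of conditional densities can be estimated with risk $O(n^{-\alpha})$ when the distribution of the covariate is known, uniformly over that distribution. With no other assumption on the family, we bound the Bayes risk of the posterior predictive conditional density when that distribution is unknown, uniformly over all priors on the joint law. For the squared $L^1$ loss and $0<\alpha\le1$ the bound is $O(n^{-\alpha/(2-\alpha)})$. For the squared Hellinger loss it is $O(n^{-\alpha})$ if $1/2<\alpha<1$, and $O(n^{-\alpha/(2-2\alpha)})$ if $0<\alpha<1/2$. Each exponent is attained by some family.}
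\end{quote}

\noindent{\em AMS Subject Class.} (2020): 62G07, 62C10, 62C20\\
{\em Key words and phrases:} conditional density, posterior predictive distribution, Bayes risk, unknown design, unlabelled data.

\section{Introduction.}

Nogales (2022a) proposes to estimate the conditional density of a response given a covariate by conditioning the joint posterior predictive distribution, and Nogales (2022b) shows that the Bayes risk of this estimator tends to zero for the $L^1$ and squared $L^1$ losses. His framework differs from the usual one of Bayesian regression in that a single parameter governs both the conditional density and the distribution of the covariate, which we call the design. The prior may tie the two together in any way, so every covariate is informative, including the one at which the density is estimated. His martingale argument gives no rate. We ask how slow the convergence can be in this framework, compared with the classical problem in which the design is known.

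Fix a family of conditional densities with respect to a $\sigma$-finite measure, on standard Borel spaces. Let $\rr(n)$ be the largest Bayes risk for a sample of size $n$ over all known designs and all priors on the family. Let $\RR(n)$ be the largest Bayes risk over all priors on the pair formed by the design and the conditional density. If $\rr(n)=O(n^{-\alpha})$, we prove that $\RR(n)=O(n^{-\beta})$ with the following exponents, none of which can be increased.
\begin{center}
\begin{tabular}{lll}
loss & range of $\alpha$ & $\beta$\\ \hline
squared $L^1$ & $0<\alpha\le1$ & $\alpha/(2-\alpha)$\\
squared Hellinger & $1/2<\alpha<1$ & $\alpha$\\
squared Hellinger & $0<\alpha<1/2$ & $\alpha/(2-2\alpha)$\\
$L^1$ & $0<\alpha\le2/5$ & $\alpha/(2-2\alpha)$
\end{tabular}
\end{center}
Thus $n^{-1/4}$, in Hellinger distance, separates the nonparametric rates that always survive ignorance of the design from those that may not. For the squared $L^1$ loss we treat general rates $\rho$ and prove more: $n$ complete observations and $n^2\rho(n)$ further covariates are as good as a known design, up to an absolute constant. No boundedness, smoothness or entropy condition is used. The upper bounds also hold for minimax risks over any dominated set of designs (Proposition 2). Sharpness is meant over all families, and the extremal ones are built for the purpose. We do not determine the exponent for the $L^1$ loss when $\alpha>2/5$.

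Whether a known design helps in the worst case has been studied for classification by Ben-David et al.\ (2008) and G\"opfert et al.\ (2019), with essentially negative answers. The closest result is that of Asilis et al.\ (2025): when the response is a function of the covariate, a known design reduces the worst-case expected loss by a factor of at most $e$. They apply a known-design estimator to the empirical distribution of the covariates, and we start from the same idea. With random responses it meets an obstacle. A sample from the empirical design contains independent responses at a repeated covariate, and the data supply only one. Avoiding repetitions takes about $n^2$ covariates (Diaconis and Freedman, 1980), which leads only to $\beta=\alpha/2$. Most of our work consists in measuring what the repetitions are worth. For bounded densities with parametric or polynomial empirical entropy, Bilodeau et al.\ (2023) find the minimax rates up to logarithms. Dughmi and Pour (2026) find a quadratic loss of sample size in a different, design-by-design comparison. Kobialka et al.\ (2026) study priors that link design and response in connection with prior-data fitted networks.

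Several tools are borrowed. We use the boosting scheme of Freund (1995), and the chain rule of information in the manner of Yang and Barron (1999). The replacement of one observation at a time resembles the tensorization of the less noisy order (see Polyanskiy and Wu, 2017). The passage from $L^1$ to $L^2$ through a Mazur map comes from the theory of nonlinear spectral gaps (Matou\v sek, 1997; Naor, 2021). The main example uses the secret sharing of Shamir (1979).

Section 3 derives the theorems from four lemmas, which are proved in Section 4. The examples of Section 5 give the lower bounds. An appendix collects standard inequalities and the minimax form of the results.

\section{The framework.}

Let $(\Omega_i,\mathcal A_i)$, $i=1,2$, be standard Borel spaces, $\mu$ a $\sigma$-finite measure on $\mathcal A_2$, and $\mathcal D\subset L^1(\mu)$ the set of probability densities. We write $f(A)=\int_Af\,d\mu$ and take jointly measurable versions of random densities. The losses are
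$$\ell_1(f,g)=\|f-g\|_1,\qquad \ell_2(f,g)=\|f-g\|_1^2,\qquad \ell_H(f,g)=\|\sqrt f-\sqrt g\|_2^2 .$$
Each is at most 4, is convex in each argument, and is the square of a metric. Also $\ell_H\le\ell_1\le2$. The letters $C,c$ denote positive constants, which are absolute unless we say otherwise.

A {\em model} is a set $\mathcal F$ of measurable maps $f:\Omega_1\to\mathcal D$. A {\em Bayesian experiment} for $\mathcal F$ consists of a standard Borel probability space $(\Theta,\mathcal T,Q)$, a Markov kernel $\theta\mapsto G_\theta$ to $\Omega_1$, and maps $f_\theta\in\mathcal F$ with $f_\theta(x)$ jointly measurable. Given $\theta\sim Q$, the pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are independent. Each covariate has distribution $G_\theta$, and the response at a covariate $x$ has density $f_\theta(x)$. We write $F=f_\theta(X)$ and $F_i=f_\theta(X_i)$.

Suppose that we observe $n$ pairs and $N$ further covariates. An estimator is a measurable $\mathcal D$-valued function $d$ of these data and of $X$. For a given loss $\ell$, put
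$$b(n,N)=\inf_d\E\,\ell(F,d),\qquad \RR(n,N)=\sup b(n,N),$$
the supremum being over all Bayesian experiments for $\mathcal F$. We write $b(n)=b(n,0)$ and $\RR(n)=\RR(n,0)$, and round noninteger arguments down. Finally, $\rr(n)$ is the supremum of $b(n)$ over the experiments in which $G_\theta$ does not depend on $\theta$.

The posterior predictive conditional density is the conditional density of $Y$ given the data and $X$, that is, $f^*=\E(F\mid\hbox{data},X)$. It need not attain $b(n,N)$ (Example 3), but by part (i) of the next proposition its risk is at most $4b(n,N)$. So every bound on $\RR$ applies to $f^*$, for all priors at once.

A {\em rate} is a nonincreasing function $\rho:(0,\infty)\to(0,\infty)$ such that $s\rho(s)$ is nondecreasing and $\rho(1)\ge1$. Then $\rho(s/t)\le t\rho(s)$ and $\rho(t)\ge1/t$ for $t\ge1$. Our only hypothesis on the model is
\begin{equation}\label{hyp}
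\rr(n)\le\rho(n),\qquad n=1,2,\dots
\end{equation}
A {\em cluster} is a finite, possibly empty, sequence in $\Omega_2$. A {\em Poisson cluster} of mean $\lambda$ from $f\in\mathcal D$ has a Poisson$(\lambda)$ number of independent terms with density $f$.

\begin{myprop}
(i) Let $F$ be a random density, $\G$ a $\sigma$-field and $g$ a $\G$-measurable random density. For each of the three losses,
$$\E\,\ell(F,\E(F|\G))\le4\,\E\,\ell(F,g).$$
For $\ell_2$, $g$ may be any $\G$-measurable element of $L^1(\mu)$.

(ii) Assume \eqref{hyp}. Fix $x_1,\dots,x_k\in\Omega_1$ with $k\le N$. Given $\theta$, observe independent Poisson clusters of mean $\lambda$ from $f_\theta(x_1),\dots,f_\theta(x_k)$. For any prior, the posterior means $d_i$ of $f_\theta(x_i)$ satisfy
$$\sum_{i\le k}\E\,\ell(f_\theta(x_i),d_i)\le32N\rho(\lambda N).$$
\end{myprop}

\begin{proof}
(i) With $\bar F=\E(F|\G)$ we have $\ell(F,\bar F)\le2\ell(F,g)+2\ell(\bar F,g)$, and $\E\,\ell(\bar F,g)\le\E\,\ell(F,g)$ by convexity.

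(ii) Pooled and put in random order, the observations form a sample from the empirical design of $x_1,\dots,x_k$. Its size $j$ is Poisson with mean $s=\lambda k$. For all $j\ge0$,
$$\rr(j)\le4\rho(j+1)\le4\rho(s)\big(1+s/(j+1)\big),$$
and the last expression has mean at most $8\rho(s)$. By (i), the sum is at most $32k\rho(\lambda k)\le32N\rho(\lambda N)$.
\end{proof}

\section{Rates for the conditional density under an unknown design.}

We begin with the squared $L^1$ loss. The first lemma says that $k$ responses at one covariate explain at most $k$ times as much variance as one response, up to a term of second order.

\begin{mylemma}
Let $F$ be a random density and $h$ a random element of a separable Hilbert space, with $\|h\|\le B$. Given $(F,h)$, let $Y_1,Y_2,\dots$ be independent with density $F$. Put $\Delta_k=\E\|\E(h|Y_1,\dots,Y_k)-\E h\|^2$. Then
$$\Delta_k\le k\Delta_1+6k(k-1)B^2\,\E\,\ell_2(F,\E F).$$
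\end{mylemma}

A preliminary estimator makes the second term small, and can then be improved.

\begin{mylemma}
Assume \eqref{hyp} for $\ell_2$. If $b(n_0,N_0)<\varepsilon$ in some experiment then, for all integers $n\ge1$ and $N\ge3n$,
$$b(n_0+3n,N_0+N)\le C_0\Big\{\sqrt{\varepsilon\rho(n)}+\rho(n)+\frac{n^2\varepsilon^2}N\Big\},$$
where $C_0$ is an absolute constant.
\end{mylemma}

Fix $K\ge5$ with $C_0(\sqrt{2K}+5)<K$. With no data the Bayes risk is less than $K\rho(1)$. Suppose that some amount of data makes it less than $K\rho(2^{k-1})$, and apply Lemma 2 with
$$n=2^k,\qquad\varepsilon=2K\rho(2^k),\qquad N=\lceil K^24^k\rho(2^k)\rceil\ge3n .$$
The Bayes risk becomes at most $C_0(\sqrt{2K}+5)\rho(2^k)<K\rho(2^k)$. The quantity $4^k\rho(2^k)$ at least doubles with each step. Hence the first $k$ steps use at most $6\cdot2^k$ pairs and $4K^24^k\rho(2^k)$ further covariates.

Now let $n\ge4K^2$ be real and choose $k$ with $4K^22^k\le n<8K^22^k$. The two amounts are then at most $n$ and $n^2\rho(n)$, and $\rho(2^k)\le8K^2\rho(n)$. So $\RR(n,n^2\rho(n))\le C\rho(n)$. For $0<n<4K^2$ this holds because the loss is bounded. For $n\ge2$ we may apply this bound at $n/2$, where the two amounts add up to at most $n^2\rho(n)$. Together with Example 2, this gives our first result.

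\begin{mytheo}
Let the loss be $\ell_2$ and let $\rho$ be a rate.
\begin{itemize}
\item[(a)] For every model satisfying \eqref{hyp} and every real $n\ge1$,
$$\RR\big(n,n^2\rho(n)\big)\le C\rho(n)\qquad\hbox{and}\qquad\RR\big(n^2\rho(n)\big)\le C\rho(n).$$
In particular, if $\rr(n)\le an^{-\alpha}$ for all $n\ge1$, with $a\ge1$ and $0<\alpha\le1$, then
$$\RR(n)\le Ca^{2/(2-\alpha)}n^{-\alpha/(2-\alpha)}.$$
\item[(b)] If $\rho$ tends to zero, there is a model on countable spaces with $\rr\le C\rho$ and $\RR(n^2\rho(n))\ge\rho(n)/16$ for every integer $n$ such that $\rho(n)\le1$.
\end{itemize}
\end{mytheo}

The number of further covariates is also sharp. Take $\rho(s)=s^{-\alpha}$ with $\alpha<1$. In the model of (b), $\RR(n,N)\ge\RR(n+N)\ge c(n+N)^{-\alpha/(2-\alpha)}$, so the risk $O(n^{-\alpha})$ is impossible when $N=o(n^{2-\alpha})$.

\medskip
We turn to $\ell_H$ and $\ell_1$. These risks do not control the second-order term of Lemma 1 well enough, since the error may be concentrated on a few covariates. Instead we let an oracle who knows $\theta$ supply the repeated responses, and we count the information that this takes.

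For $0<\lambda\le1/4$, let $\pi_0=2e^{-\lambda}-1\ge1/2$ and $\pi_k=2e^{-\lambda}\lambda^k/k!$ for $k\ge1$. Let $P_f$ be the law of a cluster whose size has law $\pi$ and whose terms are independent with density $f$. Then $\frac12\delta_\emptyset+\frac12P_f$ is the law of a Poisson cluster of mean $\lambda$. For $g\in\mathcal D$ and $y\in\Omega_2$, let $T_g(y,\cdot)$ be the law of the following cluster. Its size has law $\pi$ and, if it is not empty, a uniformly chosen term equals $y$ while the others are independent with density $g$.

\begin{mylemma}
Let $f,g\in\mathcal D$ with $f=0$ a.e.\ on $\{g=0\}$, and let $U\in\mathcal A_2$. Put $L=\log^+(f/(24g))$ and
$$\Lambda(f,g,U)=\iint_{(U\times U)^c}\min\{L(y),L(y')\}f(y)f(y')\,d\mu(y)\,d\mu(y').$$
There is a Markov kernel $S$ from $\Omega_2$ to the clusters, depending measurably on $f,g,U,\lambda$, such that for $Y$ with density $f$:

(i) $\E\,S(Y,\cdot)\le(1+2\lambda^2f(U)^2)P_f$;

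(ii) $\E\,\KL\big(S(Y,\cdot),T_g(Y,\cdot)\big)\le C\lambda^2\{\ell_H(f,g)+f(U)^2+\Lambda(f,g,U)\}$.
\end{mylemma}

The minimum in $\Lambda$ is what matters: the least predictable term of the cluster is supplied by the real response and costs nothing. Bounding $f(U)^2$ and $\Lambda$ by the risks at smaller sample sizes gives a recursion.

\begin{mylemma}
Assume \eqref{hyp} for $\ell_H$ or for $\ell_1$. Put $\chi(u)=u$ in the first case and $\chi(u)=\sqrt u$ in the second. Let $m_0\le N$ be powers of two, and let $m$ run over the powers of two in $[m_0,N]$. Let $t_m>\RR(m)$ and $z_m=m\log^2(eN/m)$. If $0<\lambda\le1/4$ and $\lambda^2\sum_mz_mt_m^2\le1$, then
\begin{equation}\label{rec}
\RR(3N)\le C\rho(\lambda N)+C\chi\Big(\frac{\lambda^2}N\sum_mz_mt_m+\frac{m_0\log^3(eN)}N\Big).
\end{equation}
\end{mylemma}

Let $\sigma$ be a rate such that $s^\gamma\sigma(s)$ is nondecreasing for some $\gamma\in(0,1)$. We wish to prove $\RR(m)<K\sigma(m)$ for all powers of two, by induction. For large $K$ this holds at $m=1,2$. Since $\sigma(4N)\ge\sigma(N)/4$, it suffices to deduce $\RR(3N)<K\sigma(N)/4$ from Lemma 4 with $t_m=K\sigma(m)$. In the two cases below, constants may depend on $\rho$ and $\sigma$ but not on $K$ or $N$. In both,
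$$\sum_mz_mt_m\le KN\sigma(N)\sum_{j\ge0}(1+j)^22^{-j(1-\gamma)}\le CKN\sigma(N).$$

First let the loss be $\ell_H$, let $\sigma=\rho$, and suppose that $\rho(s)=O(s^{-\alpha})$ as $s\to\infty$ for some $\alpha>1/2$. Let $m_0$ be the largest power of two not exceeding $N^{(1-\gamma)/2}$. Then
$$\frac{m_0\log^3(eN)}N\le CN^{-\gamma}\le C\rho(N),\qquad\sum_mz_mt_m^2\le CK^2m_0^{1-2\alpha}\log^2(eN)\le CK^2 .$$
So we may take $\lambda=c/K$. As $\rho(\lambda N)\le\lambda^{-\gamma}\rho(N)$, \eqref{rec} gives $\RR(3N)\le CK^\gamma\rho(N)$. This closes the induction for large $K$.

Next let $\rho(s)=as^{-\alpha}$ with $0<\alpha<1/2$, and $\sigma(s)=s^{-\beta}$ with $\beta=\alpha/(2-2\alpha)<1/2$. Take $m_0=1$. Now $\sum_mz_mt_m^2\le CK^2N^{1-2\beta}$, so we may take $\lambda=cK^{-1}N^{\beta-1/2}$. Since $\alpha(\beta+1/2)=\beta$, \eqref{rec} gives
$$\RR(3N)\le CK^\alpha N^{-\beta}+C\chi(N^{\beta-1}).$$
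For $\ell_H$ we have $\chi(N^{\beta-1})\le N^{-\beta}$. For $\ell_1$ the same holds if $\beta\le1/3$, that is, if $\alpha\le2/5$. Again the induction closes for large $K$. Since $\RR$ is nonincreasing, and in view of Example 2, we obtain the second result.

\begin{mytheo}
Let $\mathcal F$ be any model.
\begin{itemize}
\item[(a)] For the loss $\ell_H$, assume \eqref{hyp} with a rate such that $\rho(s)=O(s^{-\alpha})$ as $s\to\infty$ and $s^\gamma\rho(s)$ is nondecreasing, where $1/2<\alpha\le\gamma<1$. Then $\RR(n)=O(\rho(n))$.
\item[(b)] For the loss $\ell_H$ and $0<\alpha<1/2$, or the loss $\ell_1$ and $0<\alpha\le2/5$, if $\rr(n)=O(n^{-\alpha})$ then $\RR(n)=O(n^{-\alpha/(2-2\alpha)})$.
\end{itemize}
In each case there is a model on countable spaces that satisfies the hypothesis, up to a constant factor, and for which $\RR(n)$ has exactly the stated order.
\end{mytheo}

At the boundary $\alpha=1/2$, part (b) gives $\RR(n)=O(n^{-\beta})$ for $\ell_H$ and every $\beta<1/2$.

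\section{Proofs of the Lemmas.}

\begin{proof}[Proof of Lemma 1]
Centre $h$, so that $\E h=0$ and $\|h\|\le2B$. Put $g=\E F$, $D=F-g$ and $\delta=\binom k2\E\|D\|_1^2$. For $0\le t\le1$, $g+tD$ is a density. So Taylor's formula for $t\mapsto(g+tD)^{\otimes k}$ gives
$$F^{\otimes k}=g^{\otimes k}+\sum_jD(y_j)\prod_{l\ne j}g(y_l)+M,\qquad\E\|M\|_1\le\delta .$$
Let $\psi(y_1,\dots,y_k)$ and $\psi_1(y)$ be versions of the conditional mean of $h$ given $k$ responses and one response, both bounded by $2B$. Then $\psi_1g=\E(hF)=\E(hD)$, and therefore
$$\Delta_k=\E\int\langle h,\psi\rangle F^{\otimes k}\le\int\Big\langle\psi,\sum_j\psi_1(y_j)\Big\rangle g^{\otimes k}+4B^2\delta .$$
Under $g^{\otimes k}$ the $\psi_1(y_j)$ are independent and centred, so their sum has second moment $k\Delta_1$. Since $\E F^{\otimes k}-g^{\otimes k}=\E M$, we also have $\int\|\psi\|^2g^{\otimes k}\le\Delta_k+4B^2\delta$. Hence
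$$\Delta_k\le\tfrac12(\Delta_k+4B^2\delta)+\tfrac12k\Delta_1+4B^2\delta ,$$
that is, $\Delta_k\le k\Delta_1+12B^2\delta$.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Write $\kappa$ for the expression in braces. Let $V$ denote the initial data and $g$ an estimator based on them with risk at most $\varepsilon$. Number $N$ new pairs $1,\dots,N$, and put $g_i=g(V,X_i)$. With the map $\Psi:L^1\to L^2$ of the Appendix, let
$$h_i=\Psi(F_i-g_i),\qquad h=(h_1,\dots,h_N)\in L^2(\mu)^N .$$
Then $\|h_i\|^2=\ell_2(F_i,g_i)$ and $\E\|h\|^2\le N\varepsilon$. Let $J$ be the least nonnegative integer with $\|h\|^2\le2^JN\varepsilon$, so that $\E2^J\le3$. Put $\G=\sigma(V,X_1,\dots,X_N)$ and $\G'=\sigma(\G,J)$.

Work conditionally on $\G'$, and set $B^2=2^JN\varepsilon$ and $\lambda=2^{-J/2}n/N$. We compare two ways of observing site $i$. The first reveals $Y_i$ with probability $n/N$, and nothing otherwise. The second reveals a Poisson cluster of mean $\lambda$ from $F_i$. Sites are independent given $\theta$. Let $v_i$ be the mean squared error of the posterior mean of $h$ when sites $1,\dots,i$ are observed in the first way and the others in the second.

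To compare $v_i$ with $v_{i-1}$, condition also on the observations at the other sites. The first way lowers the variance of $h$ by $(n/N)\Delta_1\ge\lambda\Delta_1$. By Lemma 1 and Proposition 1(i), the second lowers it by at most $\lambda\Delta_1+24\lambda^2B^2\E\|h_i\|^2$, the expectation being conditional. Averaging and summing over $i$,
$$v_N\le v_0+24\lambda^2B^4=v_0+24\cdot2^Jn^2\varepsilon^2 .$$
When all sites give Poisson clusters, Proposition 1(ii) provides estimators $d_i$ of total risk at most $A=32\cdot2^JN\rho(n)$. Estimate $h_i$ by $\Psi(d_i-g_i)$. By \eqref{mazur} and the Cauchy--Schwarz inequality, $v_0\le6B\sqrt A+2A$. Removing the conditioning, we get $\E v_N\le CN\kappa$.

For $s<N$ let $u_s=\E\|h_{s+1}-\E(h_{s+1}|\G',Y_1,\dots,Y_s)\|^2$. The new pairs are exchangeable and $J$ is symmetric in them. So $u_s$ is the error at any unobserved site when any $s$ responses are observed, and it is nonincreasing in $s$. Under the first way of observing, the probability that a given site is unobserved and at most $2n$ others are observed is at least $\frac23\cdot\frac12$. Hence $u_s\le3\E v_N/N\le C\kappa$ for $s\ge2n$. Put
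$$F'_s=\E(F_{s+1}|\G',Y_1,\dots,Y_s),\qquad F''_s=\E(F_{s+1}|\G,Y_1,\dots,Y_s).$$
Since $\Psi^{-1}$ is 3-Lipschitz, Proposition 1(i) gives $\E\,\ell_2(F_{s+1},F'_s)\le36u_s$.

It remains to dispense with $J$. The densities $F'_s$ and $F''_s$ are conditional densities of $Y_{s+1}$, so
$$\E\,\KL(F'_s,F''_s)=I(J;Y_{s+1}|\G,Y_1,\dots,Y_s).$$
These terms add up to at most the entropy of $J$, which is at most $\E(J+1)\log2\le3$. So for some $s\in[2n,3n)$ the term is at most $3/n\le3\rho(n)$. By \eqref{pinsker}, $\E\,\ell_2(F_{s+1},F''_s)\le C\kappa$. Finally, $F''_s$ is an estimator at the covariate $X_{s+1}$ which uses no more data than allowed.
\end{proof}

\begin{proof}[Proof of Lemma 3]
Put $w=f/g$. Let $A$ be the set of clusters with at most one term in $U$, and
$$r(y_1,\dots,y_k)=1_A\,\frac{k\prod_lw(y_l)}{\sum_lw(y_l)},\qquad k\ge1,$$
with $0/0=0$. For every $j$ we have $r\le k\prod_{l\ne j}w(y_l)$. So the integral $s(y)$ of $r$ over the nonempty clusters, with respect to $T_g(y,\cdot)$, is at most $\sum_kk\pi_k=2\lambda\le1/2$. Let $S(y,\cdot)$ have density $r$ with respect to $T_g(y,\cdot)$ on the nonempty clusters, and give mass $1-s(y)$ to the empty one.

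On clusters of size $k\ge1$, the measures $\E\,T_g(Y,\cdot)$ and $\E\,S(Y,\cdot)$ have densities $\pi_kq_k$ and $\pi_kp_k$, where
$$q_k=\frac1k\sum_jf(y_j)\prod_{l\ne j}g(y_l),\qquad p_k=rq_k=1_Af^{\otimes k}.$$
Thus $\E\,S(Y,\cdot)$ is obtained from $P_f$ by moving the mass of $A^c$ to the empty cluster. That mass is at most $\sum_k\pi_k\binom k2f(U)^2=\lambda^2f(U)^2$. As $\pi_0\ge1/2$, (i) follows.

Comparing $p_k$ and $q_k$ with $f^{\otimes k}$, and using the convexity of $\ell_H$ and its subadditivity on products,
$$\delta_k:=\int(\sqrt{p_k}-\sqrt{q_k})^2\le2\binom k2f(U)^2+2(k-1)\ell_H(f,g)\le k(k-1)\{f(U)^2+\ell_H(f,g)\}.$$
Choosing $j$ to maximize $w(y_j)$ in the bound on $r$, we see that
$$2+\log^+r\le5k+\sum_{l<l'}\min\{L(y_l),L(y_{l'})\}.$$
Apply \eqref{phi}, noting that $(\sqrt r-1)^2\le r$ wherever $\log^+r>0$. The clusters of size $k$ contribute at most $\pi_k\{5k\delta_k+\binom k2\Lambda\}$ to the divergence in (ii), because a cluster in $A$ contains no pair from $U\times U$.

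At the empty cluster the ratio of the two masses is at most 2. Put $s_0=1-\pi_0\le1/2$. By \eqref{phi}, the contribution is at most
$$3\,\E\big(\sqrt{1-s(Y)}-\sqrt{1-s_0}\big)^2\le3\,\E\big(\sqrt{s(Y)}-\sqrt{s_0}\big)^2\le3\sum_{k\ge1}\pi_k\delta_k .$$
The first inequality uses $s(Y),s_0\le1/2$, and the second is Minkowski's. Since $\sum_k\pi_kk^2(k-1)=2(\lambda^3+2\lambda^2)$, we obtain (ii).
\end{proof}

\begin{proof}[Proof of Lemma 4]
Fix an experiment, and let $V_s$ denote its first $s$ pairs. The numbers $m$ will be called levels.

\smallskip
{\em Step 1: a short message gives accuracy $t_m$ at most covariates.} For each level we construct a variable $Z_m$ with at most $e^{9z_m}$ values, depending on $\theta$, $V_N$ and independent randomization, and a density $d_m$ depending on $(V_N,Z_m,X)$, such that
\begin{equation}\label{boost}
\PP\{\ell(F,d_m)>36t_m\}\le Cz_m/N .
\end{equation}
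Let $\tau=\lceil8\log(eN/m)\rceil$, and take $\tau$ disjoint blocks of $\lfloor N/\tau\rfloor$ pairs from $V_N$. Block $j$ will give an estimate $d^j(x)$. Let $r_j(x)$ be the number of $l\le j$ at which the estimate fails, in the sense that $\ell(f_\theta(x),d^l(x))>4t_m$. Put
$$\Phi_j(r)=\PP\{r+\mathrm{Bin}(\tau-j,1/4)\ge\tau/2\},\qquad\omega(x)=\Phi_j(r_{j-1}(x)+1)-\Phi_j(r_{j-1}(x))\in[0,1].$$
Then
\begin{equation}\label{pot}
\Phi_j(r_j(x))-\Phi_{j-1}(r_{j-1}(x))=\omega(x)\big(1\{d^j\hbox{ fails at }x\}-\tfrac14\big).
\end{equation}
The function $\omega$ is determined by the variable $\theta'$ formed by $\theta$, the earlier blocks and their randomization. Let $\bar\omega=\int\omega\,dG_\theta$. We may suppose that $\E\bar\omega>0$, since otherwise any $d^j$ will do.

Consider the experiment with parameter $\theta'$, prior equal to the law of $\theta'$ weighted by $\bar\omega/\E\bar\omega$, design $\omega\,dG_\theta/\bar\omega$ and conditional density $f_\theta$. Since $\RR(m)<t_m$, it has an estimator from $m$ pairs which fails with probability at most $1/4$. Accept each pair of block $j$ with probability $\omega(X_i)$, and let $d^j$ be this estimator applied to the first $m$ accepted pairs. If there are fewer than $m$, let $d^j$ be a fixed density.

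Given $\theta'$ and that $m$ pairs are accepted, they form a sample from the auxiliary experiment. Given $\theta'$, fewer than $m$ are accepted with probability at most $m\tau/(N\bar\omega)$, because $\E[1/(1+\mathrm{Bin}(k,p))]\le1/((k+1)p)$. So \eqref{pot}, at $x=X$, has mean at most $m\tau/N$. By Hoeffding's inequality $\Phi_0(0)\le e^{-\tau/8}\le m/N$, and hence
$$\PP\{r_\tau(X)\ge\tau/2\}\le m(1+\tau^2)/N\le Cz_m/N .$$
Let $Z_m$ record the positions of the pairs used in each block. It has at most $(eN/m)^{m\tau}\le e^{9z_m}$ values. In the metric $\sqrt\ell$, let $d_m$ be the first $d^j(X)$ within $4\sqrt{t_m}$ of more than half of the $d^l(X)$, or $d^1(X)$ if there is none. If $r_\tau(X)<\tau/2$, such a $d^j(X)$ exists and is within $6\sqrt{t_m}$ of $F$. This proves \eqref{boost}. From now on we include the randomization in $\theta$, which changes no Bayes risk.

\smallskip
{\em Step 2: a preliminary estimator.} For $N\le s<2N$ put $g=\E(F|V_s,X)$ and $g^m=\E(F|V_s,Z_m,X)$. Almost surely, $F$ and $g^m$ vanish a.e.\ on $\{g=0\}$. We have $\E\,\KL(g^m,g)=I(Z_m;Y_{s+1}|V_s,X_{s+1})$, and the sum of these terms over $s$ is at most $9z_m$. Put $c_{m_0}=1$ and $c_m=t_{m/2}$ for $m>m_0$. Since $z_m\le2z_{m/2}$, we can fix $s$ so that
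\begin{equation}\label{pilot}
\sum_mc_m\,\E\,\KL(g^m,g)\le\frac CN\Big(z_{m_0}+\sum_mz_mt_m\Big).
\end{equation}
Also $\E\,\ell_H(F,g)\le\E\,\ell(F,g)\le4t_N=4z_Nt_N/N$.

Let $U^m=\{y:F(y)>8g^m(y)\}$, and call level $m$ good if $F(U^m)\le576t_m$. Consider the event $O=\{\ell(F,d_m)\le36t_m\}$ and $p=\PP(O|V_s,Z_m,X)$. On $O\cap\{p\ge1/2\}$, the density $\hat g=\E(F1_O|V_s,Z_m,X)/p$ satisfies $\hat g\le2g^m$ and, by convexity, $\ell(\hat g,d_m)\le36t_m$. There $\ell_H(F,\hat g)\le144t_m$, and the last inequality in \eqref{pinsker} shows that the level is good. So level $m$ is bad with probability at most $3\PP(O^c)\le Cz_m/N$.

If level $m_0$ is good, let $\nu$ be the largest level up to which all levels are good, and put
$$U=U^\nu,\qquad\eta=F(U),\qquad\Lambda=\Lambda(F,g,U).$$
Otherwise put $\eta=\Lambda=0$. If $\nu=m<N$, level $2m$ is bad. Thus $\PP(\nu=m)\le Cz_m/N$ for every level, and
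\begin{equation}\label{eta}
\lambda^2N\,\E\eta^2\le C\lambda^2\sum_mz_mt_m^2\le C .
\end{equation}

To bound $\Lambda$, put $U^{m_0/2}=\Omega_2$ and $L_m=\log^+(g^m/(3g))$. Given $(y,y')\notin U\times U$, let $m\le\nu$ be the first level with $(y,y')\notin U^m\times U^m$. Both points lie in $U^{m/2}$. One of them lies outside $U^m$, and at that point $\log^+(F/(24g))\le L_m$. Hence
$$\Lambda\le2\sum_{m\le\nu}F(U^{m/2})\int FL_m\,d\mu\le C\sum_mc_m\int FL_m\,d\mu .$$
By \eqref{phi}, $\E\int FL_m\,d\mu=\E\int g^mL_m\,d\mu\le\E\,\KL(g^m,g)$. So \eqref{pilot} gives
\begin{equation}\label{lam}
N\,\E\{\ell_H(F,g)+\Lambda\}\le C\Big(z_{m_0}+\sum_mz_mt_m\Big).
\end{equation}

\smallskip
{\em Step 3: a sample from the empirical design.} Take $N$ new pairs and renumber them $1,\dots,N$. Let $g_i,U_i,\eta_i,\Lambda_i$ be the objects of Step 2 with $X_i$ in place of $X$. Let $A$ be the set of $i$ at which level $m_0$ is good, so that $\E(N-|A|)\le Cz_{m_0}$. Let $J$ be the least nonnegative integer with $4^J\ge\lambda^2\sum_i\eta_i^2$, and put $\lambda'=2^{-J}\lambda$. By \eqref{eta}, $\E4^J\le C$. All these variables are functions of $\theta$ and of $\G=\sigma(V_s,X_1,\dots,X_N)$.

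Let $\xi_1,\dots,\xi_N$ be fair bits, independent of everything else. If $i\in A$ and $\xi_i=1$, draw a cluster $\Xi_i$ from $S(Y_i,\cdot)$, where $S$ is the kernel of Lemma 3 for $(F_i,g_i,U_i,\lambda')$. Otherwise let $\Xi_i$ be empty. Put $Z=(A,J,\Xi_1,\dots,\Xi_N)$.

Given $\theta$ and $\G$, the clusters $\Xi_i$, $i\in A$, are independent. By Lemma 3(i), their joint law is at most $\prod_i(1+2\lambda'^2\eta_i^2)\le e^2$ times that of independent Poisson clusters of mean $\lambda'$ from the $F_i$. Conditionally on $(\G,A,J)$, take the estimators of Proposition 1(ii) for such Poisson clusters and apply them to the $\Xi_i$. For $i\notin A$ use a fixed density. Since $\rho(\lambda'N)\le2^J\rho(\lambda N)$, we obtain $\sigma(\G,Z)$-measurable densities $\hat F_i$ with
\begin{equation}\label{oracle}
\sum_i\E\,\ell(F_i,\hat F_i)\le CN\rho(\lambda N)+2\,\E(N-|A|).
\end{equation}

\smallskip
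{\em Step 4: dispensing with $Z$.} Let $\G_0$ be generated by $\G$, the bits and the responses $Y_i$ with $\xi_i=1$. Put $\G_i=\sigma(\G_0,Y_1,\dots,Y_i)$ and $\Gamma=I(Z;Y_1,\dots,Y_N|\G_0)$. Then $\Gamma$ is at most the mean divergence of the law of $Z$ given $(\theta,\G_N)$ from any $\G_0$-measurable reference law. We choose the reference law as follows. Each index is left out of $A$ independently with probability $1/(N+1)$, and $J=j$ has probability $2^{-j-1}$. Then, independently, $\Xi_i$ is drawn from $T_{g_i}(Y_i,\cdot)$ with parameter $\lambda'$ if $i\in A$ and $\xi_i=1$, and is empty otherwise. Lemma 3(ii), \eqref{eta} and \eqref{lam} give
\begin{equation}\label{info}
\begin{split}
\Gamma&\le1+\E(N-|A|)\log(N+1)+\E(J+1)+C\lambda^2N\,\E\{\ell_H(F,g)+\eta^2+\Lambda\}\\
&\le C\Big(m_0\log^3(eN)+\lambda^2\sum_mz_mt_m\Big).
\end{split}
\end{equation}

Put $F'_i=\E(F_i|\G_{i-1},Z)$ and $F''_i=\E(F_i|\G_{i-1})$. If $\xi_i=1$, $Y_i$ is already known from $\G_0$. If $\xi_i=0$, it has density $F_i$ given $(\theta,\G_{i-1},Z)$. The chain rule therefore reads
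$$\Gamma=\sum_i\E\big[1_{\{\xi_i=0\}}\KL(F'_i,F''_i)\big].$$
By \eqref{pinsker} and the concavity of $\chi$, $\sum_i\E[1_{\{\xi_i=0\}}\ell(F'_i,F''_i)]\le CN\chi(\Gamma/N)$.

For fixed bits with $\xi_i=0$, $F''_i$ is an estimator at $X_i$ based on at most $3N$ other pairs. Using Proposition 1(i) for $F'_i$, we conclude that
$$\frac N2\,b(3N)\le\sum_i\E\big[1_{\{\xi_i=0\}}\ell(F_i,F''_i)\big]\le8\sum_i\E\,\ell(F_i,\hat F_i)+CN\chi(\Gamma/N).$$
Now insert \eqref{oracle} and \eqref{info}. The number $u=\E(N-|A|)/N$ is at most 1, so $u\le\chi(u)\le C\chi(z_{m_0}/N)$. This gives \eqref{rec}.
\end{proof}

\section{Examples.}

In the first two examples $q=2$ for the loss $\ell_2$, and $q=1$ for $\ell_1$ and $\ell_H$.

\begin{myexa}
Fix an integer $M\ge1$ and $0<a\le1$. Let $\mathbb K$ be a finite field with at least $(M+1)^2$ elements, and $W=\{0,1\}^{\mathbb K}$. The parameter is a family $\theta=(\theta_w)_{w\in W}$ of polynomials over $\mathbb K$ of degree at most $M+1$. It defines a curve
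$$\mathcal C_\theta=\{(u,(\theta_w(u))_{w\in W}):u\in\mathbb K\}$$
in the set $\mathcal B=\mathbb K\times\mathbb K^W$, which we regard as a subset of $\Omega_1$. Two different curves share at most $M+1$ points.

Outside $\mathcal B$ the response is a blank symbol. In $\mathcal B$ it is blank with probability $1-a$. A nonblank response at $x\in\mathcal B\setminus\mathcal C_\theta$ is $\theta$ itself. A nonblank response at the point of $\mathcal C_\theta$ with abscissa $u$ consists of a fair bit $\xi$ and the polynomials $(\theta_w)_{w(u)=\xi}$. So two responses with opposite bits at the same point reveal $\theta$. We show that
\begin{equation}\label{block}
\RR(M)\ge a^q/16,\qquad\rr(n)\le Ca^q\min\Big\{1,\frac{\sqrt M}{na}\Big\}.
\end{equation}

Let $\theta$ be uniform, and $G_\theta$ uniform on $\mathcal C_\theta$. With probability at least $1/2$, the abscissas of $X,X_1,\dots,X_M$ are distinct. Then some $w\in W$ disagrees with every observed bit, at the abscissa where that bit was observed. The data show only $M+1$ values of $\theta_w$, so its posterior is uniform on $|\mathbb K|$ polynomials. Two independent posterior draws differ in this coordinate with probability at least $1/2$. In that case each of their densities $F,F'$ at $X$ has an atom of mass $a/2$ which the other lacks, and $\ell(F,F')\ge a^q$. For any estimator $d$, we get $4\,\E\,\ell(F,d)\ge\E\,\ell(F,F')\ge a^q/4$.

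Now let the design $G$ be known, and put $p=G(\mathcal B)$, which we may suppose positive. If all responses are blank, estimate that the response is always blank. If $\theta$ has been revealed, use it. Otherwise use a fixed maximizer $\hat\theta$ of $G(\mathcal C_{\hat\theta})$. The risk is at most $4a^qp$ times the probability of a wrong answer, so it suffices to bound this probability by $C\sqrt M/(nap)$.

If $\hat\theta=\theta$, the probability is at most $e^{-nap}$. If $G(\mathcal B\setminus\mathcal C_\theta)\ge p/3$, it is at most $e^{-nap/3}$. In the remaining case both curves have mass more than $2p/3$. Their intersection then has mass at least $p/3$, and at most $2M$ points.

Take a sample whose size is Poisson with mean $n/2$. This size exceeds $n$ with probability at most $2/n$. The numbers of responses with a given bit at a given point $x$ of the intersection are independent Poisson variables of mean $\zeta_x=naG(\{x\})/4$, and $\zeta=\sum_x\zeta_x\ge nap/12$. The probability that no point shows both bits is
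$$\prod_xe^{-\zeta_x}(2-e^{-\zeta_x})\le\prod_xe^{-\zeta_x}(1+\zeta_x)\le\exp\Big(-\sum_x\frac{\zeta_x^2}{2(1+\zeta_x)}\Big)\le\exp\Big(-\frac{\zeta^2}{2(2M+\zeta)}\Big),$$
by the Cauchy--Schwarz inequality. If $\zeta\ge\sqrt M$, this is at most $\exp(-\zeta/(6\sqrt M))$. So it is always at most $6\sqrt M/\zeta$, and \eqref{block} follows.
\end{myexa}

\begin{myexa}
Let $\rho$ be a rate tending to zero. For each integer $k\ge1$ with $\rho(k)\le1$, take the model of Example 1 with
$$a_k=\rho(k)^{1/q},\qquad M_k=\lceil k^2a_k^2\rceil\le2k^2a_k^2,$$
on pairwise disjoint sets $\mathcal B_k$. Let $\mathcal F$ be the union of these models. Any nonblank response identifies $k$, so the same estimator applies and gives
$$\rr(n)\le C\sup_k\rho(k)\min\{1,k/n\}\le C\rho(n),\qquad\hbox{while}\qquad\RR\big(k^2\rho(k)^{2/q}\big)\ge\rho(k)/16 .$$
For $q=2$ this is Theorem 1(b). For $q=1$ and $\rho(s)=s^{-\alpha}$ with $\alpha<1/2$, it gives $\RR(n)\ge cn^{-\alpha/(2-2\alpha)}$. So Theorem 2(b) is sharp.

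For Theorem 2(a), let $\mathcal B_k$ have $\lceil2k\rho(k)\rceil$ points instead. Each point carries an unknown bit, which the response shows with probability $\rho(k)$ and otherwise leaves blank. The estimator that predicts a blank wherever the bit has not been seen has risk at most $2\min\{\rho(k),|\mathcal B_k|/n\}\le C\rho(n)$. Under the uniform design and prior, the bit at $X$ is unseen after $k$ observations with probability at least $1/2$. The argument with two posterior draws gives $\RR(k)\ge\rr(k)\ge\rho(k)/8$.
\end{myexa}

\begin{myexa}
The estimator $f^*$ is described in Nogales (2022a, 2022b) as the exact minimizer of the Bayes risk for $\ell_2$. This can fail, which is why we rely on Proposition 1(i). Let $\theta\in\{1,2,3\}$ have prior $(\frac12,\frac14,\frac14)$, let $X$ be a fair bit, and let $Y=\theta X$. On the event $X_1=\dots=X_n=0$, $X=1$, the density $f^*$ equals the prior and has posterior risk $13/8$. The density $(\frac35,\frac15,\frac15)$ has the smaller posterior risk $8/5$.
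\end{myexa}

\section{Appendix.}

{\em Divergences.} We write $\KL$ for the Kullback--Leibler divergence and $I(\cdot\,;\cdot\,|\,\cdot)$ for conditional mutual information, with natural logarithms. For $f,g\in\mathcal D$,
\begin{equation}\label{pinsker}
\ell_H(f,g)\le\KL(f,g),\qquad\ell_2(f,g)\le2\,\KL(f,g),\qquad f(\{f>4g\})\le4\,\ell_H(f,g).
\end{equation}
The first two are classical, and the third holds because $(\sqrt f-\sqrt g)^2\ge f/4$ on that set.

If $f$ vanishes where $g$ does, then $\KL(f,g)=\int\varphi(f/g)g\,d\mu$, with $\varphi(r)=r\log r-r+1\ge0$. We have
\begin{equation}\label{phi}
r\log^+(r/3)\le\varphi(r)\le(2+\log^+r)(\sqrt r-1)^2 .
\end{equation}
The lower bound is immediate. For the upper bound, which is of a well-known type, put $r=u^2$. It becomes $\log u\le(3u-1)(u-1)/(2u^2)$ for $u\le1$, and $\log u\le(3u-1)(u-1)/(4u-2)$ for $u\ge1$. In each case the right side minus the left vanishes at 1. Its derivative is $-(u-1)^2/u^3$ in the first case and $(u-1)^2(3u-1)/(u(2u-1)^2)$ in the second.

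\medskip
{\em The homogeneous Mazur map.} For $z\in L^1(\mu)$ put $\tilde z=\mathrm{sgn}(z)|z|^{1/2}$ and $\Psi(z)=\|z\|_1^{1/2}\tilde z$. This is a bijection onto $L^2(\mu)$ with $\|\Psi(z)\|_2=\|z\|_1$ and $\Psi^{-1}(v)=v|v|/\|v\|_2$ for $v\ne0$. It satisfies
\begin{equation}\label{mazur}
\tfrac19\|z-z'\|_1^2\le\|\Psi(z)-\Psi(z')\|_2^2\le6\|z\|_1\|z-z'\|_1+2\|z-z'\|_1^2 .
\end{equation}
For the first inequality, suppose that $\|v\|_2\ge\|v'\|_2>0$ and write
$$\Psi^{-1}(v)-\Psi^{-1}(v')=\frac{v|v|-v'|v'|}{\|v\|_2}+v'|v'|\Big(\frac1{\|v\|_2}-\frac1{\|v'\|_2}\Big).$$
The two terms have $L^1$ norms at most $2\|v-v'\|_2$ and $\|v-v'\|_2$. For the second, write
$$\Psi(z)-\Psi(z')=\|z\|_1^{1/2}(\tilde z-\tilde z')+(\|z\|_1^{1/2}-\|z'\|_1^{1/2})\tilde z'.$$
The two terms have squared norms at most $2\|z\|_1\|z-z'\|_1$ and $\|z'\|_1\|z-z'\|_1$.

\medskip
{\em Minimax risks.} A Bayes risk never exceeds the maximum risk of an estimator, so our lower bounds are also minimax lower bounds. The next proposition transfers the upper bounds. When $\Omega_1$ is countable, it shows that $\RR$ and $\rr$ are within a factor 4 of the minimax risks with unknown and known design.

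\begin{myprop}
Fix a model, one of the three losses, and $n,N$. For each $\sigma$-finite measure $\mu_1$ on $\mathcal A_1$, some estimator has risk at most $4\RR(n,N)$ at every $f\in\mathcal F$ and every design $G\ll\mu_1$. For each design $G$, some estimator from $n$ pairs has risk at most $4\rr(n)$ at every $f\in\mathcal F$.
\end{myprop}

\begin{proof}
We may take $\mu_1$ and $\mu$ to be probability measures. Consider the nonnegative functions $d$ of the data, $x$ and $y$ with $\int d\,d\mu(y)\le1$, modulo null sets of the product measure. They form a convex set, which is closed and bounded in probability. By \v Zitkovi\'c (2010), in such a set of nonnegative random variables every family of closed convex subsets with the finite intersection property has a common point.

Extend the losses to these functions by the same formulas. For $\varepsilon>0$, the set of $d$ with risk at most $\RR(n,N)+\varepsilon$ at a given $(G,f)$ is convex, and it is closed by Fatou's lemma. Finitely many of these sets intersect, by the minimax theorem for a finite parameter set. So some $d$ has risk at most $\RR(n,N)$ everywhere. Normalize it to integral 1, using any density where the integral is 0. This at most doubles its $L^1$ or Hellinger distance to any density. The proof for a fixed design is the same.
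\end{proof}

\section{References.}

\begin{itemize}
\item Asilis, J., Devic, S., Dughmi, S., Sharan, V., Teng, S.-H. (2025) Proper learnability and the role of unlabeled data, arXiv:2502.10359.
\item Ben-David, S., Lu, T., P\'al, D. (2008) Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning, Conference on Learning Theory, 33--44.
\item Bilodeau, B., Foster, D.J., Roy, D.M. (2023) Minimax rates for conditional density estimation via empirical entropy, Annals of Statistics 51, 762--790.
\item Diaconis, P., Freedman, D. (1980) Finite exchangeable sequences, Annals of Probability 8, 745--764.
\item Dughmi, S., Pour, A.F. (2026) Relatively smart: a new approach for instance-optimal learning, arXiv:2603.01346.
\item Freund, Y. (1995) Boosting a weak learning algorithm by majority, Information and Computation 121, 256--285.
\item G\"opfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., Urner, R. (2019) When can unlabeled data improve the learning rate?, arXiv:1905.11866.
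\item Kobialka, J., H\"ulskamp, M., Nagler, T., R\"ugamer, D. (2026) Characterizing the separability gap in prior-data fitted networks, arXiv:2610.14989.
\item Matou\v sek, J. (1997) On embedding expanders into $\ell_p$ spaces, Israel Journal of Mathematics 102, 189--197.
\item Naor, A. (2021) An average John theorem, Geometry and Topology 25, 1631--1717.
\item Nogales, A.G. (2022a) Optimal Bayesian estimation of a regression curve, a conditional density, and a conditional distribution, Mathematics 10(8), 1213.
\item Nogales, A.G. (2022b) The Bayes estimator of a conditional density: consistency, arXiv preprint.
\item Polyanskiy, Y., Wu, Y. (2017) Strong data-processing inequalities for channels and Bayesian networks, in Convexity and Concentration, Springer, 211--249.
\item Shamir, A. (1979) How to share a secret, Communications of the ACM 22, 612--613.
\item Yang, Y., Barron, A. (1999) Information-theoretic determination of minimax rates of convergence, Annals of Statistics 27, 1564--1599.
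\item \v Zitkovi\'c, G. (2010) Convex compactness and its applications, Mathematics and Financial Economics 3, 1--12.
\end{itemize}

\end{document}
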